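# The Data Rate of Distributed Nonlinear Filtering over DNAs: Arbitrary Protocols, Arbitrary Finite HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits per measurement a Distributed Network of Agents (DNA) must exchange to reproduce the centralized filter of a finite Hidden Markov Model (HMM) over a horizon $T$. For a fixed network and a fixed number $L\ge32$ of states, the answer has exact order $\log\log T$, minimized over all protocols and maximized over all models. The upper bound needs no assumption on the transition matrices or the sensor laws. It uses memoryless quantizers that do not depend on the dynamics, and it controls the $\ell_1$ error at all sensors and all times simultaneously. The lower bound covers interactive, randomized and noncausal protocols, and already holds for a single binary decision. In a $32$-state model with two Gaussian sensors, the centralized filter makes this decision almost without error, while a network with a small multiple of $\log\log T$ bits per measurement does barely better than a coin toss. In particular, there is one time-varying Gaussian HMM whose filter cannot be tracked at any finite data rate.

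**Keywords.** Nonlinear Filtering, Hidden Markov Models, Distributed State Estimation, Quantization, Communication Complexity, Data-Rate Theorems.

## 1 Introduction

A network that tracks a hidden process without a fusion center is limited mainly by communication. For linear Gaussian models, filters with very short messages have long been available [3]. For nonlinear models, a standard approach is to agree approximately on the joint likelihood of each new measurement, and then to filter locally [2].

Kalogerias and Petropulu [1] analyzed this approach for finite chains in Gaussian noise. They sought the least communication that keeps each of $S$ sensors within $\varepsilon$ of the centralized posterior throughout a horizon $T$, *whatever the structure of the HMM*. They proved that a number of real-valued consensus iterations per measurement of order $T\log(ST/\varepsilon)$, times network factors, suffices. They also noted that they had no necessary condition.

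In this paper, we answer the underlying question without fixing the algorithm, and we count bits. Rounding all log-likelihoods to accuracy $\varepsilon/(ST)$ gives a benchmark of order $L\log T$ bits per measurement. One might hope instead for a data-rate theorem, that is, a sufficient rate depending only on $L$, $S$ and $\varepsilon$. The truth lies strictly between the two. We make two contributions.

1) For *every* $L$-state HMM, with arbitrary time-varying transitions and sensors, and every connected network, order
$$L^3\log\Big(L\log\frac{LST}{\varepsilon\beta}\Big)+L\log\frac S\varepsilon$$
bits per link and per measurement give uniform $\varepsilon$-stability with probability $1-\beta$ (Theorem 2). The implied constant is absolute.

2) *Every* protocol needs order $L\log\log T$ bits per measurement on some model, even to gain a constant advantage in one binary decision at time $T$ (Theorem 3). For $L=32$, the model lies in the Gaussian class of [1]. Hence no universal data-rate theorem exists (Corollary 2).

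Earlier time-uniform guarantees restrict the model. The diffusion filter of [4] exchanges real-valued beliefs once per measurement. Its gap to the centralized filter is bounded, but generally not small, when the Dobrushin coefficient is below one. The perturbation bounds of [5] and [6] use mixing or local minorization, and their constants depend on the model. The forgetting bound of [7] allows arbitrary transitions but requires observability. Quantization of HMMs was studied in [8] through high-rate error exponents. On the converse side, the closest results concern Gap-Hamming [11] and correlation estimation [12]. They force a constant number of bits per sample, whereas we need an unbounded number.

Several ideas are borrowed. Reducing a width by one, at a logarithmic price, by fixing most inputs comes from the coin problem for branching programs [9, 10]. We apply this plan to the linear rank of a posterior chain, with a volume estimate in place of collisions. Appendix B adapts the symmetrization and level-$k$ arguments of [14]. The converse starts from an information inequality of [12], and uses the direct-sum conditioning of [13]. Selecting a scale by averaging entropies is familiar from fractal geometry [17].

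Section 2 sets up the problem, and Section 3 describes the protocol. Sections 4 and 5 prove the two bounds. Section 6 discusses their limits, and Section 7 concludes. The lemmas are proved in the appendices.

*Notation:* We write $[L]=\{1,\dots,L\}$. Logarithms are natural unless a base is shown, and $C$ is an absolute constant that may change between occurrences. Stochastic matrices have unit row sums. For vectors, $|\cdot|$ is the Euclidean norm. For measures, $\|\cdot\|_1$ is the total mass of the absolute value, and for random variables $\|\cdot\|_q$ is the $L^q$ norm. Entropy, differential entropy, mutual information and divergence are $H$, $\mathsf h$, $I$ and $\mathrm{KL}$. Observation spaces are standard Borel.

## 2 System Model & Preliminaries

### 2.1 System Model: HMMs over Rate-Limited DNAs

The state $X_0,X_1,\dots$ is a Markov chain on $[L]$, $L\ge2$, possibly time-inhomogeneous. The $S$ sensors form a connected graph. At time $t\ge1$, sensor $i$ observes $Y_t^i$. Given the chain, the observations are independent, and the law of $Y^i_t$ depends only on $(i,t,X_t)$. The model is known to all sensors.

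A protocol sends bits over noiseless links. As usual in communication complexity, messages are self-delimiting and silence carries no free information. Its *rate* is the largest number of bits sent over one link between consecutive measurements.

### 2.2 Centralized Estimates & Stability

Let $\pi_t$ be the law of $X_t$ given all observations up to time $t$. Let $\hat\pi^i_t$ be the estimate of sensor $i$ before the next measurement. Following [1], call a protocol *$(\varepsilon,\beta)$-stable* if
$$\mathbb P\Big(\max_{t\le T}\max_{i\le S}\|\pi_t-\hat\pi^i_t\|_1>\varepsilon\Big)\le\beta .$$

For a state $Z$, data $Y$ and a function $V$ of $Y$, define the *excess error*
$$\mathcal E(\varepsilon)=\mathbb E\big(\|\mathbb P(Z\in\cdot\mid Y)-\mathbb P(Z\in\cdot\mid V)\|_1-\varepsilon\big)_+ .$$
We use two of its properties.

**(E1)** If the data are coarsened in stages, the total excess error at level $\sum_k\varepsilon_k$ is at most the sum of the stagewise excess errors at levels $\varepsilon_k$.

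**(E2)** Changing the law of $(Z,Y)$ by $\Delta$ in $\|\cdot\|_1$ changes $\mathcal E(\varepsilon)$ by at most $6\Delta$.

The first is the triangle inequality. For the second, each of the two posteriors changes by at most $2\Delta$ in expected $\ell_1$ norm, and the integrand is at most $2$.

### 2.3 Known Inequalities

Besides the Efron–Stein and Pinsker inequalities, we use the following results.

**(K1)** *Hypercontractivity* [14]. For $\phi$ on $\{\pm1\}^m$, let $T_\rho$ multiply the degree-$r$ part by $\rho^r$. Then $\|T_\rho\phi\|_q\le\|\phi\|_p$ if $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$.

**(K2)** *A. A. Markov's inequality.* A polynomial $f$ of degree $r$ satisfies $\sup_{[-1,1]}\|f'\|\le r^2\sup_{[-1,1]}\|f\|$. By duality, the coefficients may lie in any real normed space.

**(K3)** *Radius of isotropic bodies* [15, Theorem 4.1]. Under the uniform law on an $n$-dimensional convex body, every affine $f$ satisfies $\sup|f-\mathbb Ef|\le(n+1)\sqrt{\operatorname{Var}f}$.

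**(K4)** *De Bruijn's identity* [16]. Let $a$ be a square-integrable random vector and $\mathbf w$ an independent standard Gaussian vector. Let $\mathbf J(v)$ be the Fisher information matrix of $a+\sqrt v\,\mathbf w$. Then $\frac{d}{dv}\mathsf h(a+\sqrt v\,\mathbf w)=\frac12\operatorname{tr}\mathbf J(v)$, and this quantity is nonincreasing in $v>0$.

## 3 Distributed Estimation via Two-Stage Quantization

A small absolute quantization error is not enough, because the filter may accumulate a still smaller signal over a long time. We therefore require the loss to be small *relative to the information in every direction*.

**Definition (Fine Families).** Let $V$ be a function of $Y$. A finite family of mutually absolutely continuous laws of $Y$ is *$(\theta,\delta,\eta)$-fine* if, for all $p,p',q$ in its convex hull, the functions $u=d(p-p')/dq$ and $\bar u=\mathbb E_q[u\mid V]$ satisfy
$$|u|\le\theta,\qquad |u-\bar u|\le\delta\theta,\tag{1}$$
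$$\mathbb E_q(u-\bar u)^2\le\delta^2\big(\mathbb E_qu^2+\eta\big).\tag{2}$$

Fineness is preserved by passing to mixtures and by increasing any parameter. It can be checked against a single reference law.

**Lemma 1. (One Reference Suffices)** *Let the family have densities $\xi_e$ with respect to a probability $\nu$, and put $\bar\xi_e=\mathbb E_\nu[\xi_e\mid V]$. Suppose that $|\xi_e-1|\le\theta\le1/2$, that $|\xi_e-\bar\xi_e|\le\delta\theta$, and that (2) holds with $\nu$ in place of $q$. Then the family is $(4\theta,6\delta,\eta)$-fine.*

**Lemma 2. (Two-Stage Quantizer)** *Let $g_1,\dots,g_L$ be arbitrary laws of $Y$, let $\theta,\delta\in(0,1]$, and let $\Lambda\ge2$. There are laws $g_x^\flat$ with $\|g_x-g^\flat_x\|_1\le2e^{-\Lambda}$, and functions $U,V$ of $Y$, with two properties. The pair $(U,V)$ fits in $CL\log(L\Lambda/(\theta\delta))$ bits. For every possible value of $U$, the laws $g_x^\flat(\cdot\mid U)$ are $(\theta,\delta,e^{-\Lambda})$-fine with respect to $V$.*

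*Proofs of Lemmas 1 and 2.* See Appendix A. ∎

The protocol uses a rooted spanning tree. At each time $t$, it proceeds as follows.

1. Each sensor forms its *input*, consisting of its own observation and its children's current messages. The input has a known law given $X_t=x$.
2. The sensor applies the quantizer of Lemma 2 for these $L$ laws, and sends $(U,V)$ to its parent.
3. The root quantizes in the same way, and its message is broadcast down the tree.
4. Every sensor computes $\hat\pi_t$, the exact law of $X_t$ given the root's messages up to time $t$.

*Remark 1.* The root's messages are themselves the observations of an HMM. Step 4 is thus the usual recursion, with $O(L^2)$ operations once the message likelihoods are tabulated. The encoders are deterministic and memoryless, and they do not depend on the transition matrices. ∎

## 4 Uniform Stability of Distributed Filtering

The proof is an induction, which requires a slightly larger class of models. A *chain model* with $m$ steps has states $Z_0,\dots,Z_m\in[L]$ and observations $Y_1,\dots,Y_m$. Given the past and $Z_{j-1}=x$, the pair $(Z_j,Y_j)$ has law
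$$\mathbf P_j(x,x')\,g_{j,(x,x')}(dy).\tag{3}$$
Each step also has a statistic $V_j$, which is a function of $Y_j$. A step is fine if its emission laws $\{g_{j,e}\}_e$ are fine. The model has *rank at most $d$* if, for every $j$, the $L$ measures (3) indexed by $x$ span a space of dimension at most $d$. Its excess error refers to $Z_m$, $Y=(Y_j)_j$ and $V=(V_j)_j$.

Let $p_{j,x}$ be the law of $Y_j$ given $Z_{j-1}=x$, and put $\nu_j=p_{j,1}$. The *strength* of step $j$ is
$$w_j=\max_x\mathbb E_{\nu_j}\Big(\frac{dp_{j,x}}{d\nu_j}-1\Big)^2 .$$
The next two lemmas show that an interval of small strength acts as one fine step, while an interval of large strength lowers the rank.

**Lemma 3. (Weak Intervals Are Fine)** *There is an absolute integer $C_0\ge4$ with the following property. Let $\Lambda\ge2$, $\Gamma=C_0\Lambda$, $\Gamma\theta\le1$, $0<\delta\le1$ and $m\eta\le\theta^2$. Consider at most $m$ consecutive $(\theta,\delta,\eta)$-fine steps of total strength at most $2\theta^2$. Let $\mathbf P$ be their overall transition matrix, and let $g_{(x,x')}$ be the joint law of their observations given the two end states.*

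*Then there are laws $\tilde g_{(x,x')}$ that are $(\Gamma\theta,\Gamma\delta,m\eta+e^{-\Lambda})$-fine with respect to the vector of statistics, and satisfy*
$$\max_x\sum_{x'}\mathbf P(x,x')\,\|g_{(x,x')}-\tilde g_{(x,x')}\|_1\le3Le^{-\Lambda/2}.$$

*Proof of Lemma 3.* See Appendix B. ∎

**Lemma 4. (Strong Intervals Lower the Rank)** *Consider a chain model of rank at most $d$, where $2\le d\le L$, with $|dp_{j,x}/d\nu_j-1|\le1/2$. Suppose that $\sum_{a<j<b}w_j\ge18L^2\Lambda$. Let $\mathscr D$ consist of $Y_{a+1},\dots,Y_b$ and any fixed set of other observations. Given $\mathscr D$, let $\mu$ be the law of $Z_a$, and let $\mathbf A$ be the transition matrix from $Z_a$ to $Z_b$.*

*Then there is a stochastic matrix $\tilde{\mathbf A}$ of rank at most $d-1$, depending on $\mathscr D$, such that*
$$\mathbb E\sum_x\mu(x)\|\mathbf A(x,\cdot)-\tilde{\mathbf A}(x,\cdot)\|_1\le CL^4e^{-\Lambda/2}.$$

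*Proof of Lemma 4.* See Appendix C. ∎

Together, these lemmas show that no $L$-state model amplifies a relative quantization error by more than a power of $\log m$.

**Theorem 1. (Stability of Fine Chain Models)** *There is an absolute constant $C_1$ such that the following holds. Let $\Lambda\ge C_1L\log(2Lm)$ be an integer, $\Gamma=C_0\Lambda$ and $\varepsilon\in(0,1]$. Every chain model with at most $m$ steps, all of them $(\Gamma^{-L},\varepsilon\Gamma^{-2L^2},e^{-\Lambda})$-fine, satisfies*
$$\mathcal E(\varepsilon)\le e^{-\Lambda/4}.$$

*Proof of Theorem 1.* For $d\in[L]$, put
$$\theta_d=\Gamma^{-d},\qquad\delta_d=\varepsilon\Gamma^{L-d-2L^2},\qquad\eta_d=(2m)^{L-d}e^{-\Lambda},\qquad R_d=\Gamma^{2d+3}.$$
Also put $\varepsilon_1=\delta_1\theta_1$ and $\varepsilon_d=R_d\varepsilon_{d-1}$. For large $C_1$, we have $\delta_d\le1/2$ and $m\eta_d\le\theta_d^2$.

Let $e_d$ be the supremum of $\mathcal E(\varepsilon_d)$ over models of rank at most $d$ with at most $m$ steps, all $(\theta_d,\delta_d,\eta_d)$-fine. We claim that
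$$e_1=0,\qquad e_d\le m\big(e_{d-1}+CmL^4e^{-\Lambda/2}\big).\tag{4}$$

In rank one, $(Z_m,Y_m)$ is independent of the past. Apply (1) with $p$ the law of $Y_m$ given $Z_m=x$, and with $p'=q$ its marginal law. The two posterior probabilities of $x$ then differ by at most $\mathbb P(Z_m=x)\delta_1\theta_1$. Hence $e_1=0$.

Now let $d\ge2$. By (1), each step has strength at most $\theta_d^2$. Split the steps into consecutive groups, closing a group as soon as its strength reaches $\theta_d^2$. All groups have strength at most $2\theta_d^2$, and all but the last have strength at least $\theta_d^2$.

Color the groups cyclically with $R_d$ colors, and replace $Y$ by $V$ one color at a time. At most $m$ colors are used. By (E1), it suffices to bound the excess error of one replacement, at level $\varepsilon_{d-1}$, by the bracket in (4).

Call the groups of the current color *live*, and condition on the data $\mathscr D$ of all other groups. For each of their steps, $\mathscr D$ contains either $Y_j$ or $V_j$. By (2), replacing $Y_j$ by $V_j$ leaves strength at least
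$$w_j-\delta_d^2(w_j+\eta_d)\ge\tfrac34w_j-\tfrac14\eta_d,$$
and it does not increase the rank. Thus every complete group retains strength at least $\theta_d^2/2$. The interval between two consecutive live groups, even without its last step, has strength at least
$$(R_d-2)\theta_d^2/2\ge18L^2\Lambda .$$
So Lemma 4 applies to each such interval.

Given $\mathscr D$, the initial and final states of the live groups form a Markov chain. Given these states, the observations of different live groups are independent and have their original conditional laws. Moreover, $Z_m$ is obtained from the last live state through a stochastic matrix determined by $\mathscr D$. Such a matrix contracts $\ell_1$ distances, so we may take the last live state as the target.

Replace the emission laws of the live groups by those of Lemma 3. Then replace the transition matrices between live groups by those of Lemma 4. Telescoping over the at most $m$ replacements of each kind, the conditional joint law changes by at most $CmL^4e^{-\Lambda/2}$ in $\|\cdot\|_1$, on average over $\mathscr D$.

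Finally, merge each live group with the transition before it into one step. For the first live group, use a transition whose rows all equal the law of its initial state. Every new step begins with a matrix of rank at most $d-1$, so the new model has rank at most $d-1$. Its emission laws are mixtures of those from Lemma 3, so they are $(\theta_{d-1},\delta_{d-1},\eta_{d-1})$-fine. Its excess error at level $\varepsilon_{d-1}$ is therefore at most $e_{d-1}$. Property (E2) gives (4).

It follows that $e_L\le CL^5m^Le^{-\Lambda/2}\le e^{-\Lambda/4}$. Every model has rank at most $L$, and
$$\varepsilon_L=\varepsilon\,\Gamma^{-L^2+5L-7}\le\varepsilon .$$
This proves the theorem. ∎

Our first main result follows.

**Theorem 2. (Universal Achievable Rate)** *Let $\varepsilon,\beta\in(0,1]$. For every $L$-state HMM, every connected network of $S$ sensors and every horizon $T$, the protocol of Section 3 can be made $(\varepsilon,\beta)$-stable with rate at most*
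$$C\Big[L^3\log\Big(L\log\frac{LST}{\varepsilon\beta}\Big)+L\log\frac S\varepsilon\Big].$$

*Proof of Theorem 2.* Take $\Lambda=\lceil C_2L\log(LST/(\varepsilon\beta))\rceil$, with $C_2$ large, and $\Gamma=C_0\Lambda$. Use Lemma 2 with
$$\theta=\Gamma^{-L},\qquad\delta=\frac{\varepsilon}{2S}\,\Gamma^{-2L^2}.$$
This gives the stated rate.

Fix $t\le T$, and order the sensors so that children precede parents. Start from all raw data up to time $t$. At stage $i$, replace the inputs of sensor $i$ by its messages. After $S$ stages, only the root's messages remain.

At stage $i$, the other retained data come from sensors outside the subtree of $i$. Given the chain, they are independent over time and independent of the inputs of $i$. Replace the input laws of $i$ by the laws $g^\flat$. By (E2), this changes the excess error by at most $12Te^{-\Lambda}$.

Now condition on the other retained data and on all the $U$-parts of the messages of $i$. The state remains a Markov chain, and the inputs form a chain model to which Theorem 1 applies at level $\varepsilon/(2S)$. Hence (E1) gives
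$$\mathbb E\big(\|\pi_t-\hat\pi_t\|_1-\varepsilon/2\big)_+\le S\big(e^{-\Lambda/4}+12Te^{-\Lambda}\big).$$
The probability of an error above $\varepsilon$ at some $t\le T$ is at most $2T/\varepsilon$ times the right side. For large $C_2$, this is at most $\beta$. All sensors hold the same estimate, so the proof is complete. ∎

## 5 A Converse for All Protocols

We construct a model whose likelihood ratio contains the cosine of an inner product between two sensors' data. The inner product fluctuates over many periods, and all samples contribute to it equally. Two lemmas show that no protocol of low rate can evaluate it.

**Lemma 5. (Direct Sum)** *Let $Q$ be a product law of $(\mathsf A,\mathsf B)$. Let $|G|\le3/4$ and $\mathbb E_Q[G\mid\mathsf A]=\mathbb E_Q[G\mid\mathsf B]=0$. Consider $M$ independent pairs $(\mathsf A_j,\mathsf B_j)$. Under $\mathbb P$ they have law $(1+G)Q$, and under $\mathbb Q$ they have law $Q$. Under $\mathbb Q_j$, pair $j$ has law $Q$ and the others have law $(1+G)Q$.*

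*Let $\Pi$ be the transcript of a deterministic protocol of at most $\ell$ bits between the holders of $(\mathsf A_j)_j$ and $(\mathsf B_j)_j$. Put $W_j=(\Pi,\mathsf A_{<j},\mathsf B_{>j})$ and $G_j=G(\mathsf A_j,\mathsf B_j)$. Under $\mathbb Q_j$, the variables $\mathsf A_j$ and $\mathsf B_j$ are independent given $W_j$. With each $j$-th term computed under $\mathbb Q_j$,*
$$\sum_j\big[I(\mathsf A_j;W_j)+I(\mathsf B_j;W_j)\big]\le8\ell,\tag{5}$$
$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le\sum_j\Big(\|\mathbb E[G_j\mid\mathsf A_j,W_j]\|_2^2+\|\mathbb E[G_j\mid\mathsf B_j,W_j]\|_2^2\Big).\tag{6}$$

*Proof of Lemma 5.* See Appendix D. ∎

**Lemma 6. (Inner Products Modulo $2\pi$)** *Let $\mathsf A$ and $\mathsf B$ be independent given $W$. Let $a=a(\mathsf A)$ and $b=b(\mathsf B)$ take values in $\mathbb R^N$, and suppose that, for some $r\ge1$,*
$$\mathbb E|a|^2,\ \mathbb E|b|^2\le2N,\qquad\mathsf h(a\mid W),\ \mathsf h(b\mid W)\ge-rN .$$
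*Let $\omega>0$ and $K=\omega^2N\ge2$. Then all complex functions $\varphi,\psi$ bounded by one satisfy*
$$\Big|\mathbb E\big[\varphi(\mathsf A,W)\,\psi(\mathsf B,W)\,e^{\mathrm i\omega\langle a,b\rangle}\big]\Big|\le C\Big(\frac r{\log K}\Big)^{1/4}+N^{-1/2}.$$

*Proof of Lemma 6.* See Appendix E. ∎

**Theorem 3. (Necessary Rate)** *For every $\gamma\in(0,1/2)$, there is $c>0$ such that the following holds for every integer $D\ge1$ and all $T\ge T_0(D,\gamma)$. There are an HMM with $32D$ states and two informative sensors, and a binary function $\Theta$ of the state, with these properties.*

*(i) The centralized filter at time $T$ identifies $\Theta$ with error probability at most $\gamma$.*

*(ii) Suppose that a protocol sends at most $cDT\log\log T$ bits in expectation across some cut separating the two sensors. Then every sensor's estimate of $\Theta$ has error probability at least $1/2-\gamma$. This holds with common randomness, unlimited interaction, and all $T$ local measurements given in advance.*

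*The chain is time-homogeneous, and its transition matrix does not depend on $T$. For $D=1$, the sensors can be scalar Gaussian, with unit variance and time-varying means in $[-1,1]$.*

*Proof of Theorem 3.* All asymptotics are for $T\to\infty$, with $D$ and $\gamma$ fixed.

*The model.* The state is
$$(\Theta,Z_t,u_t,v_t,\iota_t)\in\{\pm1\}\times\mathbb Z_4\times\{\pm1\}^2\times[D].$$
It is initially uniform, and $\Theta$ never changes. At each step, $(u_t,v_t,\iota_t)$ is drawn afresh and uniformly, and
$$Z_t=Z_{t-1}+(1+u_tv_t)/2\pmod4 .$$

We say that a sensor *shows* a sign $s$, with gain $\varrho\in(0,1]$ in coordinate $\iota$, if its observation has law
$$\big(1+s\varrho\,a_\iota(y)\big)Q_\varrho(dy).$$
For general $D$, take $Q_\varrho$ uniform on $[-1,1]^D$ and $a(y)=y$. For $D=1$, we may instead take $y\sim\mathcal N(s\varrho,1)$. In that case $Q_\varrho$ is the equal mixture over $s$, and $a(y)=\tanh(\varrho y)/\varrho$.

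Put $n=\lfloor\frac12\log_2T\rfloor$, and divide time into $M=\lfloor T/(10n)\rfloor$ blocks of length $10n$. Let $\chi$ take the values $1,1,-1,-1$ on $0,1,2,3$. In each block, with time counted from zero, the sensors act as follows.

- At time $0$, the first sensor shows $\chi(Z_0)$, with gain one in coordinate one.
- At times $t=1,\dots,n$, the first sensor shows $u_t$ and the second shows $v_t$, with gain $\varrho=n^{-1/6}$ in coordinate $\iota_t$.
- At a time $n'\in(n,3n]$, chosen below, the second sensor shows $\Theta\chi(Z_{n'})$, with gain one in coordinate one.

All other observations are noise independent of the state.

The nontrivial Fourier coefficients of one step of $Z$ are $(1\pm\mathrm i)/2$ and $0$. At least $7n$ unobserved steps separate the informative parts of consecutive blocks. Restarting $Z$ uniformly in each block therefore changes the joint law of $\Theta$ and the observations by $O(M2^{-7n/2})=o(1)$. We analyze this restarted model, whose blocks are i.i.d. given $\Theta$.

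*The likelihood of one block.* Let $\mathsf A$ and $\mathsf B$ be the informative observations of the two sensors in one block. Let $Q$ be the product of their reference laws. Write $a_t,b_t\in\mathbb R^D$ for the features $a(y)$ at time $t\in[n]$. Write $\alpha,\alpha'\in[-1,1]$ for the first feature coordinates at times $0$ and $n'$. Put
$$\omega=\varrho^2/D,\qquad c_t=\omega\langle a_t,b_t\rangle\in[-1,1].$$

For uniform $Z$, we have $\mathbb E\chi(Z)=0$ and $\mathbb E[\chi(Z)\chi(Z+k)]=\operatorname{Re}\mathrm i^k$. Also,
$$\mathrm i^{(1+uv)/2}=\frac{1+\mathrm i}2(1+\mathrm iuv).$$
Averaging over the hidden variables shows that the block has law $(1+\Theta G)Q$, where
$$G=\alpha\alpha'\operatorname{Re}\Big[\Big(\frac{1+\mathrm i}2\Big)^{n'}\prod_{t=1}^n(1+\mathrm ic_t)\Big].$$
Since $n'>n$, we have $|G|\le2^{-1/2}$. Under $Q$, the variables $\alpha$ and $\alpha'$ are centered and independent of all other features. Thus Lemma 5 applies to both $G$ and $-G$.

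Concatenate the $a_t$ and the $b_t$ into $a,b\in\mathbb R^N$, where $N=nD$. Under $Q$ and for large $n$, their coordinates are i.i.d. and symmetric, with variance in $[1/4,2]$, bounded fourth moment and nonnegative differential entropy. In the Gaussian case, the last fact follows from
$$\mathsf h\big(\tanh(\varrho y)/\varrho\big)=\mathsf h(y)-2\,\mathbb E\log\cosh(\varrho y)\ge\tfrac12\log(2\pi e)-\varrho^2\mathbb Ey^2 .$$
Note also that $K=\omega^2N=n^{1/3}/D\to\infty$.

The function $\Psi(z)=(1+\mathrm iz)e^{-\mathrm iz}$ has derivative $ze^{-\mathrm iz}$, so $|\Psi(z)-1|\le z^2/2$ for real $z$. Hence $\lambda=\mathbb E_Q\Psi(c_1)$ equals $1+O(\varrho^4)$, and it is real by symmetry. By independence,
$$\mathbb E_Q\Big|\lambda^{-n}\prod_{t=1}^n\Psi(c_t)-1\Big|^2=\big(1+O(\varrho^8)\big)^n-1=o(1).$$
With $\kappa=2^{-n'/2}\lambda^n$, this gives
$$\|G/\kappa-F\|_{L^2(Q)}=o(1),\qquad F=\alpha\alpha'\cos\big(\omega\langle a,b\rangle+n'\pi/4\big).\tag{7}$$
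Moreover, $|\mathbb E_Qe^{2\mathrm i\omega\langle a,b\rangle}|\le(1-\omega^2/C)^N\to0$. Therefore $\mathbb E_QF^2\ge1/C$.

Fix a constant $A_0$. We have $M\lambda^{2n}=2^{2n+o(n)}$, so some $n'=2n+o(n)$ satisfies
$$A_0\le M\kappa^2<2A_0 .$$

*The centralized filter.* The Hellinger affinity of the two block laws is $\mathbb E_Q\sqrt{1-G^2}\le1-\frac12\mathbb E_QG^2$. The optimal error probability is at most the affinity of the $M$-fold products, and hence at most $e^{-A_0/C}$. Choose $A_0=A_0(\gamma)$ so that this is at most $\gamma/2$. This proves (i).

*The distributed filter.* Merge each side of the cut into one party. In the original model, stop the protocol after $4\gamma^{-1}cDT\log\log T$ bits. This adds at most $\gamma/4$ to its error probability. Append the decision to the transcript, and pass to the restarted model. Then fix the randomness and the uninformative observations at their best values. We obtain a deterministic protocol of length
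$$\ell\le4\gamma^{-1}cDT\log\log T+1 .$$

Fix $\Theta=\vartheta$, and apply Lemma 5 to $\vartheta G$. Under $\mathbb Q_j$, put
$$r_j=1+\big[I(\mathsf A_j;W_j)+I(\mathsf B_j;W_j)\big]/N .$$
Lemma 6 applies to block $j$ with $r=r_j$. Let $F_j$ be $F$ evaluated on that block. The function $\psi=\mathbb E[F_j\mid\mathsf B_j,W_j]$ is bounded by one, so
$$\|\psi\|_2^2=\mathbb E[F_j\psi]\le C(r_j/\log K)^{1/4}+N^{-1/2}.$$
The same holds with $\mathsf A_j$ in place of $\mathsf B_j$.

By (5), the average of the $r_j$ is at most $1+8\ell/(MN)$. For large $T$, we have $MN\ge DT/20$ and $\log K\ge\frac14\log\log T$. Combining (6), (7) and the concavity of $r^{1/4}$,
$$\mathrm{KL}\big(\mathbb P_{\Pi\mid\Theta=\vartheta}\,\|\,\mathbb Q_\Pi\big)\le CA_0\big((c/\gamma)^{1/4}+o(1)\big).$$
The law $\mathbb Q_\Pi$ does not depend on $\vartheta$. For small $c=c(\gamma)$, Pinsker's inequality puts the two transcript laws within total variation distance $\gamma/2$. The error probability of the original protocol is thus at least $1/2-\gamma/4-\gamma/4-o(1)$. This proves (ii). ∎

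**Corollary 1. (The Optimal Rate)** *Fix a connected network with $S\ge2$, a number of states $L\ge32$, and $\varepsilon,\beta>0$ with $\varepsilon+2\beta<1$. Let $R^*(T)$ be the least rate at which every $L$-state HMM admits an $(\varepsilon,\beta)$-stable protocol. Then*
$$R^*(T)\asymp\log\log T .$$
*If the network is a tree, then for all large $T$,*
$$c(\varepsilon,\beta)\,L\le\frac{R^*(T)}{\log\log T}\le CL^3 .$$

*Proof of Corollary 1.* The upper bound is Theorem 2. For the lower bound, use Theorem 3 with $D=\lfloor L/32\rfloor$, and add unreachable states. A sample from $\pi_T$ gives the correct $\Theta$ with probability at least $1-2\gamma$. Under the budget in (ii), a sample from $\hat\pi^i_T$ does so with probability at most $1/2+\gamma$. Hence
$$\mathbb E\|\pi_T-\hat\pi_T^i\|_1\ge1-6\gamma .$$
Stability would bound this expectation by $\varepsilon+2\beta$, which is impossible for small $\gamma$. A fixed network has a bounded number of links across a cut, and a tree has a separating cut with one link. ∎

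**Corollary 2. (No Finite Rate Suffices)** *There are a time-varying $32$-state HMM with two scalar Gaussian sensors, a binary function of its state, and times $t_1<t_2<\cdots$, with the following property. The centralized error probability at time $t_k$ tends to $0$. For every protocol that sends $O(t)$ expected bits by time $t$, the error probability at time $t_k$ has lower limit at least $1/2$.*

*Proof of Corollary 2.* Run independent copies of the Gaussian models of Theorem 3 one after another, with $\gamma_k\to0$. Choose their lengths so that $T_k\ge\sum_{j<k}T_j$ and $c(\gamma_k)\log\log T_k\to\infty$. Let $t_k$ be the end of copy $k$. The protocol sends $O(T_k)$ expected bits by then. The other copies are independent of copy $k$, so they can be treated as common randomness. Theorem 3 therefore applies for all large $k$. ∎

## 6 Discussion

Corollary 1 says that $R$ bits per measurement support a universal guarantee for a horizon doubly exponential in $R$, and no longer. This order is insensitive to the criterion. Theorem 2 still gives $O(\log\log T)$ when $\varepsilon$ is a negative power of $\log T$ and $\beta$ is a negative power of $T$. Theorem 3 requires the same order for one decision with constant advantage.

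After rescaling the observations, the Gaussian example meets the assumptions of [1]. Its chain is homogeneous, its means are bounded and its covariance is constant. The converse thus also applies to every digital implementation of consensus filtering for that class, including those with adaptive precision, error feedback or retransmission of old data.

Several questions remain open. The coefficient of $\log\log T$ is located only between orders $L$ and $L^3$, and the value $32$ is not optimized. The hard sensors vary periodically in time, and we do not prove the converse for time-invariant sensors. Finally, the protocol needs a spanning tree and offline knowledge of the sensor laws. We make no claim about the cost of computing its quantizers.

## 7 Conclusion

Over all protocols and all HMMs with a fixed number $L\ge32$ of states, reproducing the centralized filter costs order $\log\log T$ bits per measurement. The upper bound holds because observations informative enough to amplify quantization errors also lower the rank of the posterior chain, which can happen at most $L-1$ times. The lower bound holds because a small chain can turn many weak measurements into a rapidly oscillating phase, which two sensors cannot evaluate with a bounded number of bits per sample.

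## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $w=d(p-p')/d\nu$ and $f=dq/d\nu$, so that $|w|\le2\theta$ and $f\in[1/2,3/2]$. Let $\bar w,\bar f$ be their conditional means given $V$ under $\nu$. Then $u=w/f$ and $\bar u=\bar w/\bar f$. Hence $|u|\le4\theta$, and
$$|u-\bar u|=\Big|\frac{w-\bar w}f-\frac{\bar w(f-\bar f)}{f\bar f}\Big|\le2|w-\bar w|+2\delta|\bar w|\le8\delta\theta .$$
Squaring the middle bound gives
$$\mathbb E_q(u-\bar u)^2\le12\delta^2(2\mathbb E_\nu w^2+\eta)\le36\delta^2(\mathbb E_qu^2+\eta).\qquad∎$$

*Lemma 2.* Put $\eta=e^{-\Lambda}$, $g=L^{-1}\sum_xg_x$ and $g_x^\flat=(1-\eta)g_x+\eta g$. The densities $f_x=dg^\flat_x/dg$ lie in $[\eta,L]$. Let $U$ record the integers $\lfloor8\theta^{-1}\log f_x\rfloor$.

Fix a value of $U$, and let $\nu=g(\cdot\mid U)$. The conditional densities $\xi_x=f_x/\mathbb E_\nu f_x$ satisfy $|\xi_x-1|\le\theta/4$. With $\boldsymbol\Sigma=\operatorname{Cov}_\nu\xi$, define
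$$\zeta=(\boldsymbol\Sigma+\tfrac\eta4\mathbf I)^{-1/2}(\xi-\mathbf 1).$$
Then $\mathbb E_\nu|\zeta|^2\le L$ and $|\zeta|\le\sqrt{L/\eta}$. Let $V$ record, for every $x$, the two integers
$$\Big\lfloor\frac{24(\xi_x-1)}{\delta\theta}\Big\rfloor\quad\text{and}\quad\Big\lfloor\frac{\operatorname{arsinh}\zeta_x}{\delta_0}\Big\rfloor,\qquad\text{where }\delta_0=\frac{\delta}{18\sqrt L}.$$
Counting the ranges of these integers gives the stated number of bits.

The first integer ensures $|\xi_x-\bar\xi_x|\le(\delta/6)(\theta/4)$. The second ensures $|\zeta_x-\bar\zeta_x|\le2\delta_0\sqrt{1+\zeta_x^2}$, and so
$$\mathbb E_\nu|\zeta-\bar\zeta|^2\le8L\delta_0^2\le(\delta/6)^2 .$$
A difference of mixtures has density $u=\langle c,\xi\rangle$, with $\sum_xc_x=0$ and $|c|\le2$. By Cauchy–Schwarz,
$$\mathbb E_\nu(u-\bar u)^2\le(\delta/6)^2\,c^{\mathsf T}(\boldsymbol\Sigma+\tfrac\eta4\mathbf I)c\le(\delta/6)^2(\mathbb E_\nu u^2+\eta).$$
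Lemma 1 completes the proof. ∎

## Appendix B: Proof of Lemma 3

*A moment bound.* Let $\zeta_j$ be independent centered random vectors with entries in $[-1,1]$. Let $\mu$ be a law on index sequences $(e_j)_j$, and put
$$h(\zeta)=\mathbb E_\mu\prod_j\big(1+\zeta_j(e_j)\big).$$
Write $h^{[r]}$ for its homogeneous part of degree $r$. We claim that, for $q\ge2$,
$$\|h^{[r]}(\zeta)\|_q\le(2q)^r\big(\mathbb Eh(\zeta)^2\big)^{1/q}.\tag{8}$$

Let $\sigma_j$ be independent uniform signs, and let $\zeta_j'$ be an independent copy of $\zeta_j$. For convex $\Phi$,
$$\mathbb E\Phi(\zeta_j/2)\le\mathbb E\Phi\big((\zeta_j-\zeta_j')/2\big)\le\mathbb E\Phi(\sigma_j\zeta_j).$$
The function $|h^{[r]}|^q$ is convex in each vector separately. Hence $\|h^{[r]}(\zeta)\|_q\le2^r\|h^{[r]}(\sigma\zeta)\|_q$.

For fixed $\zeta$, the function $\phi(\sigma)=h(\sigma\zeta)$ is nonnegative and has mean one. Two applications of (K1) give
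$$\|\phi^{[r]}\|_q\le q^{r/2}\|\phi^{[r]}\|_2\le q^r\|\phi\|_{1+1/q}.$$
Jensen's inequality under the density $\phi$ gives $\|\phi\|_{1+1/q}\le\mathbb E_\sigma\phi^{1+1/q}\le(\mathbb E_\sigma\phi^2)^{1/q}$. Raise to the power $q$ and average over $\zeta$. Terms indexed by different sets of steps are orthogonal, so $\mathbb Eh(\sigma\zeta)^2=\mathbb Eh(\zeta)^2$. This proves (8).

*Likelihood ratios of the interval.* From now on, expectations over observations are under $\nu=\bigotimes_j\nu_j$, and bars denote conditioning on the statistics. Put $\xi_j(e)=dg_{j,e}/d\nu_j$. For $s\in[-1,1]$, define
$$\zeta_j^s=\frac{\bar\xi_j-1+s(\xi_j-\bar\xi_j)/\delta}{2\theta}.$$
These vectors are independent and centered. By (1), their entries lie in $[-1,1]$.

Fix an initial state $x$. Let $H_k$ be the average of $\prod_{j\le k}(1+\zeta^s_j(Z_{j-1},Z_j))$ over paths started at $x$. Then $H_k=H_{k-1}(1+n_k)$. Here $n_k$ is a convex combination, with weights determined by earlier observations, of the centered variables
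$$\frac{\bar u_z+s(u_z-\bar u_z)/\delta}{2\theta},\qquad u_z=\frac{dp_{k,z}}{d\nu_k}-1 .$$
By (2) and orthogonality, each has second moment at most $(2w_k+\eta)/(4\theta^2)$. These bounds sum to at most $5/4$, so $\mathbb EH_k^2\le e^2$ throughout the interval.

Call a pair $E=(x,x')$ *heavy* if $\mathbf P(x,x')\ge e^{-\Lambda}$. For such a pair, let $\mu$ be the law of the edge sequence given the end states. Positivity gives $\mathbb Eh(\zeta^s)^2\le e^{2\Lambda+2}\le e^{3\Lambda}$. Thus (8), with $q=\Lambda$, yields
$$\|h^{[r]}(\zeta^s)\|_\Lambda\le e^3(2\Lambda)^r\qquad\text{for all }|s|\le1.\tag{9}$$

The density of $g_E$ is $h_E=h(2\theta\zeta^\delta)$, and $\bar h_E=h(2\theta\zeta^0)$. For large $C_0$, we have $4\Lambda\theta\le1/4$. Sum (9) over $r$, and apply (K2) to the polynomial $s\mapsto h^{[r]}(\zeta^s)$. This gives
$$\|\bar h_E-1\|_\Lambda\le e^3\sum_{r\ge1}(4\Lambda\theta)^r\le\frac te,\qquad\|h_E-\bar h_E\|_\Lambda\le e^3\delta\sum_{r\ge1}r^2(4\Lambda\theta)^r\le\frac{\delta t}e,\tag{10}$$
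where $t=C\Lambda\theta$. Enlarging $C_0$ makes $t\le1/8$. For pairs that are not heavy, replace the density by $h_E=1$.

*The relative bound.* Let $u=\sum_Ec_Eh_E$, with $\sum_Ec_E=0$ and $\sum_E|c_E|\le2$. Fix all observations $Y_{-j}$ other than $Y_j$. Each heavy $h_E$ is a nonnegative combination of the $\xi_j(e)$, with total weight $\mathbb E[h_E\mid Y_{-j}]$.

The law $\nu_j$ is itself a mixture of the $g_{j,e}$. Hence there are mixtures $p,p'$ such that
$$u-\mathbb E[u\mid Y_{-j}]=k_j\,\frac{d(p-p')}{d\nu_j},\qquad0\le k_j\le\sum_E|c_E|\,\mathbb E[h_E\mid Y_{-j}].$$
By (10), $\mathbb Ek_j^2\le C$. Apply the Efron–Stein inequality conditionally on the statistics, and then apply (2) in each coordinate:
$$\|u-\bar u\|_2^2\le\sum_j\mathbb E\operatorname{Var}(u\mid V_j,Y_{-j})\le\delta^2\Big(\sum_j\mathbb E\operatorname{Var}(u\mid Y_{-j})+Cm\eta\Big).$$
The last sum equals $\sum_rr\|u^{[r]}\|_2^2$. By (9), $\|u^{[r]}\|_2\le2e^34^{-r}$. Splitting the sum at $r=\Lambda$ gives
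$$\|u-\bar u\|_2^2\le\delta^2\big(\Lambda\|u\|_2^2+Ce^{-\Lambda}+Cm\eta\big).\tag{11}$$

*Truncation.* Write $h_E=1+a+b$, where $a=\bar h_E-1$. Let $\tilde a$ be $a\mathbf 1_{\{|a|\le t\}}$ minus its mean. Let $\tilde b$ be $b\mathbf 1_{\{|b|\le\delta t\}}$ minus its conditional mean given the statistics. Then $|\tilde a|\le2t$ and $|\tilde b|\le2\delta t$. By (10),
$$\|a-\tilde a\|_2\le te^{-\Lambda/2},\qquad\|b-\tilde b\|_2\le\delta te^{-\Lambda/2}.$$

Define $\tilde g_E=(1+\tilde a+\tilde b)\nu$. This is a probability law, and its density has conditional mean $1+\tilde a$. For a difference of mixtures of the new laws, with density $\tilde u$, inequality (11) gives
$$\|\tilde u-\bar{\tilde u}\|_2^2\le C\Lambda\delta^2\big(\|\tilde u\|_2^2+m\eta+e^{-\Lambda}\big).$$
For large $C_0$, Lemma 1 now gives the stated fineness. Heavy pairs contribute at most $2te^{-\Lambda/2}$ to the approximation error, and the other pairs contribute at most $2Le^{-\Lambda}$. ∎

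## Appendix C: Proof of Lemma 4

*Loss of volume.* Let $\mathbf M_j(y)$ be the matrix of densities of (3) with respect to $\nu_j$. By the rank assumption, its columns lie almost surely in a fixed $d$-dimensional subspace $\mathcal U_j\subset\mathbb R^L$. This subspace contains $\mathbf 1=\mathbb E_{\nu_j}\mathbf M_j\mathbf 1$.

Let $\mathbf O_j$ be the orthogonal projector onto $\mathcal U_j$, so that $\mathbf M_j=\mathbf O_j\mathbf M_j$. Let $\mathcal K_j$ be the projection of the probability simplex onto $\mathcal U_j$, viewed as a set of row vectors. It is a $(d-1)$-dimensional convex body in the hyperplane $v\mathbf 1=1$. Let $\Omega_j$ be the $d$-dimensional volume of $\operatorname{conv}(0,\mathcal K_j)$.

This set lies in the unit ball. By the Cauchy–Binet formula, it contains a simplex of volume at least $\binom Ld^{-1/2}/d!$. Therefore
$$L^{-3/2}\le\Omega_j^{1/d}\le2.\tag{12}$$

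Fix $y$, and put $f(v)=v\mathbf M_j(y)\mathbf 1$. On $\mathcal K_j$, this linear function takes values in $[1/2,3/2]$. The map $v\mapsto v\mathbf M_j(y)\mathbf O_{j+1}$ sends each $v\in\mathcal K_j$ to $f(v)$ times a point of $\mathcal K_{j+1}$. So it maps the set
$$\{sv:\ v\in\mathcal K_j,\ 0\le s\le1/f(v)\}$$
into $\operatorname{conv}(0,\mathcal K_{j+1})$. The displayed set has volume $\Omega_j\mathbb E_vf^{-d}$, where $v$ is uniform on $\mathcal K_j$.

Let $\Delta_j(y)$ be the absolute determinant of this map from $\mathcal U_j$ to $\mathcal U_{j+1}$. Comparing volumes,
$$\Big(\frac{\Omega_j}{\Omega_{j+1}}\Delta_j(y)\Big)^{1/d}\le(\mathbb E_vf^{-d})^{-1/d}\le(\mathbb E_vf^{-1})^{-1}\le\mathbb E_vf-\tfrac29\operatorname{Var}_vf .$$
For the last inequality, let $f_0$ and $f_1$ be the arithmetic and harmonic means. Then $f_0-f_1=f_1\mathbb E_v[(f-f_0)^2/(f_0f)]$, and $f_1/(f_0f)\ge2/9$.

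The values of $f$ include $dp_{j,x}/d\nu_j(y)$ for every $x$, and this equals $1$ for $x=1$. By (K3),
$$\operatorname{Var}_vf\ge\frac1{4d^2}\max_x\Big(\frac{dp_{j,x}}{d\nu_j}(y)-1\Big)^2 .$$
Since $\mathbb E_{\nu_j}\mathbb E_vf=1$, we obtain
$$\mathbb E_{\nu_j}\Delta_j^{1/d}\le(\Omega_{j+1}/\Omega_j)^{1/d}\,e^{-w_j/(18L^2)}.$$

Let $\mathbf M=\mathbf M_{a+1}\cdots\mathbf M_b$, and let $\sigma_d$ denote the $d$-th largest singular value. Then
$$\sigma_d(\mathbf M)\le\Big(\prod_{a<j<b}\Delta_j\Big)^{1/d}\|\mathbf M_b\|_{\rm op}.$$
The operator norm is at most the sum of the entries, which has mean $L$. Under $\nu=\bigotimes_j\nu_j$ the factors are independent, and the volumes telescope. By (12),
$$\mathbb E_\nu\sigma_d(\mathbf M)\le2L^{5/2}e^{-\Lambda}.$$

*Passing to the posterior.* Given $\mathscr D$, the joint law of $(Z_a,Z_b)$ is the matrix
$$\mathbf N=\operatorname{diag}(\mu)\mathbf A=\operatorname{diag}(\phi)\,\mathbf M\operatorname{diag}(\phi')/z .$$
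Here $\phi(x)$ is the joint density of the earlier data and $\{Z_a=x\}$. The quantity $\phi'(x')$ is the density of the later data given $Z_b=x'$, and $z$ is the density of $\mathscr D$.

We have $\int\max\phi\le1$ and $\int\max\phi'\le L$. The factor $z$ cancels when we take the expectation under the true law. Hence $\sigma=\sigma_d(\mathbf N)$ satisfies
$$\mathbb E\sigma\le2L^{7/2}e^{-\Lambda}.\tag{13}$$

*Restoring stochasticity.* Put $t=4L^{3/2}\sqrt\sigma$. If $t\ge1$, take any stochastic matrix of rank one. Otherwise, choose $\mathbf N'$ of rank at most $d-1$ with $\|\mathbf N-\mathbf N'\|_{\rm op}=\sigma$.

For each $x$ with $\mu(x)>\sqrt\sigma$, rescale row $x$ of $\mathbf N'$ to have sum one. The result is within $4\sqrt{L\sigma}$ of $\mathbf A(x,\cdot)$ in $\ell_1$. There is at least one such row; copy it into all remaining rows. The resulting matrix $\mathbf A'$ has rank at most $d-1$, unit row sums, and entries at least $-t/L$. Therefore
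$$\tilde{\mathbf A}=\mathbf A'\big((1-t)\mathbf I+t\,\mathbf 1\mathbf 1^{\mathsf T}/L\big)$$
is stochastic and has rank at most $d-1$.

The remaining rows have total $\mu$-mass at most $L\sqrt\sigma$. In both cases, the weighted error is thus at most $CL^{3/2}\sqrt\sigma$. Jensen's inequality and (13) finish the proof. ∎

## Appendix D: Proof of Lemma 5

Write $\mathsf A$ and $\mathsf B$ for the full sequences. Under $\mathbb Q_j$ and given $(\mathsf A_{<j},\mathsf B_{>j})$, the vectors $\mathsf A_{\ge j}$ and $\mathsf B_{\le j}$ are independent. Fixing a transcript restricts the inputs to a product set. This proves the conditional independence.

The channel from $(\mathsf A_j,\mathsf B_j)$ to $W_j$ is the same under $\mathbb P$ and $\mathbb Q_j$, and so is the law of $\mathsf B_j$. The conditional law of $\mathsf A_j$ under $\mathbb P$ dominates one quarter of its law under $\mathbb Q_j$. Mutual information is concave and nonnegative as a function of the input law. Hence
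$$I_{\mathbb Q_j}(\mathsf A_j;W_j)\le I_{\mathbb Q_j}(\mathsf A_j;W_j\mid\mathsf B_j)\le4I_{\mathbb P}(\mathsf A_j;W_j\mid\mathsf B_j)\le4I_{\mathbb P}(\mathsf A_j;\Pi\mid\mathsf A_{<j},\mathsf B).$$
The right sides sum to at most $4H(\Pi)\le4\ell$. The symmetric argument, with the indices reversed, gives (5).

For (6), all mutual informations are under $\mathbb P$. The two marginals agree with those of $\mathbb Q$, so $I(\mathsf A;\mathsf B)=\mathrm{KL}(\mathbb P\|\mathbb Q)$. Given $\Pi$, the law $\mathbb Q$ is still a product. As in [12], the chain rule for divergence gives the first inequality below. The chain rule for information gives the second:
$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le I(\mathsf A;\mathsf B)-I(\mathsf A;\mathsf B\mid\Pi)\le\sum_j\big[I(\mathsf A_j;\mathsf B_j)-I(\mathsf A_j;\mathsf B_j\mid W_j)\big].$$

Let $\mathrm{KL}_j(\cdot)$ be the divergence of $\mathbb P$ from $\mathbb Q_j$ on the listed variables. Conditional independence under $\mathbb Q_j$ implies
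$$I(\mathsf A_j;\mathsf B_j\mid W_j)=\mathrm{KL}_j(\mathsf A_j,\mathsf B_j,W_j)+\mathrm{KL}_j(W_j)-\mathrm{KL}_j(\mathsf A_j,W_j)-\mathrm{KL}_j(\mathsf B_j,W_j).$$
The first term on the right equals $I(\mathsf A_j;\mathsf B_j)$, and the second is nonnegative. The likelihood ratio on $(\mathsf A_j,W_j)$ is $1+\mathbb E_{\mathbb Q_j}[G_j\mid\mathsf A_j,W_j]$, and similarly for $\mathsf B_j$. Bounding the last two divergences by the $\chi^2$ divergence proves (6). ∎

## Appendix E: Proof of Lemma 6

Let $q$ be a large absolute integer, fixed below, and put $k_0=\lfloor\frac12\log_qK\rfloor$. We may assume that $k_0\ge1$ and $r\le\log K$, since otherwise the claim is trivial for large $C$. We examine $b$ at scale $q^{-k}$ and $a$ at the dual scale $s_k=q^k/\sqrt K\le1$, for $0\le k<k_0$.

*Choice of a scale.* Let $[b]_k$ be the grid cube of side $q^{-k}$ that contains $b$. Define
$$\Delta_k=\log q-N^{-1}H\big([b]_{k+1}\mid[b]_k,W\big)\ge0 .$$
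We have $\mathsf h(b\mid W)\le H([b]_{k_0}\mid W)-Nk_0\log q$. The moment bound gives $H([b]_0)\le CN$. Hence $\sum_k\Delta_k\le r+C$.

Let $\mathbf J_k$ be the Fisher information matrix of $a+s_k\mathbf w$ given $W$, where $\mathbf w$ is an independent standard Gaussian vector. Put $j_k=s_k^2\,\mathbb E\operatorname{tr}\mathbf J_k/N$. By (K4),
$$\mathsf h(a+s_k\mathbf w\mid W)-\mathsf h(a+q^{-1}s_k\mathbf w\mid W)\ge Nj_k/4 .$$
These differences sum to at most $\mathsf h(a+\mathbf w)-\mathsf h(a\mid W)\le(C+r)N$. We can therefore fix $k$ such that
$$\Delta_k+j_k\le Cr/\log K.\tag{14}$$

*Removing the test functions.* Let $\mathsf B'$ be a conditionally independent copy of $\mathsf B$ given $(W,[b]_k)$, and write $b'=b(\mathsf B')$. Put $\xi=\omega(b-b')$, so that $|\xi|\le1/s_k$. Let $\hat\mu_W$ be the characteristic function of $a$ given $W$. Conditioning on $(\mathsf A,W,[b]_k)$ and applying Cauchy–Schwarz,
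$$\big|\mathbb E[\varphi\psi e^{\mathrm i\omega\langle a,b\rangle}]\big|^2\le\mathbb E\big[\psi(\mathsf B,W)\overline{\psi(\mathsf B',W)}\,e^{\mathrm i\langle a,\xi\rangle}\big]\le\mathbb E|\hat\mu_W(\xi)|.\tag{15}$$

Let $\mathcal H$ be the span of the eigenvectors for the $\lceil N/2\rceil$ smallest eigenvalues of $\mathbf J_k$. It depends only on $W$, and these eigenvalues are at most $2\operatorname{tr}\mathbf J_k/N$. Write $\xi_{\mathcal H}$ for the projection of $\xi$ onto $\mathcal H$. We split (15) into two events.

*The event $|\xi_{\mathcal H}|\ge1/(qs_k)$.* Integrate by parts against the conditional density of $a+s_k\mathbf w$, in the direction of $\xi_{\mathcal H}$. Cauchy–Schwarz gives
$$|\xi_{\mathcal H}|\,|\hat\mu_W(\xi)|\,e^{-s_k^2|\xi|^2/2}\le\sqrt{2\operatorname{tr}\mathbf J_k/N}.$$
Since $s_k|\xi|\le1$, this event contributes at most $3q\sqrt{j_k}$ to (15).

*The complementary event.* Here $|(b-b')_{\mathcal H}|<q^{-k-1}\sqrt N$. Fix $W$, $[b]_k$ and $b'$. Every subcube of $[b]_k$, of side $q^{-k-1}$, that contains such a point $b$ lies in
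$$\big\{z:\ |(z-b')_{\mathcal H}|\le2q^{-k-1}\sqrt N,\quad|(z-b')_{\mathcal H^\perp}|\le q^{-k}\sqrt N\big\}.$$
A ball of radius $\rho\sqrt N$ in dimension $N'\le N$ has volume at most $C^N\rho^{N'}$. So the displayed set has volume at most $(C/\sqrt q)^Nq^{-kN}$. Fix $q$ with $C/\sqrt q\le1/e$. The subcubes in question then form at most an $e^{-N}$ fraction of all subcubes of $[b]_k$.

If a law has divergence $\Delta$ from the uniform law, then it gives probability at most $(\Delta+\log2)/N$ to any set of uniform measure at most $e^{-N}$. This follows from data processing applied to the indicator of the set. Apply this to the law of $[b]_{k+1}$ given $(W,[b]_k)$, which is unchanged by conditioning on $b'$. The complementary event has probability at most $\Delta_k+1/N$.

Thus (15) is at most $3q\sqrt{j_k}+\Delta_k+1/N$. Inserting (14) and taking square roots proves the lemma. ∎

## References

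[1] D. S. Kalogerias and A. P. Petropulu, "Uniform ε-stability of distributed nonlinear filtering over DNAs: Gaussian-finite HMMs," arXiv:1602.04912, 2016.

[2] O. Hlinka, O. Slučiak, F. Hlawatsch, P. M. Djurić, and M. Rupp, "Likelihood consensus and its application to distributed particle filtering," arXiv:1108.6214, 2011.

[3] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[5] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

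[7] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[8] J. Villard, P. Bianchi, E. Moulines, and P. Piantanida, "High-rate quantization for the Neyman–Pearson detection of hidden Markov processes," arXiv:1003.2914, 2010.

[9] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. FOCS*, 2010.

[10] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," in *Proc. CCC*, 2013.

[11] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," arXiv:1009.3460, 2010.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100, 2019.

[13] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," in *Proc. STOC*, 2010.

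[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, Chapters 9–10.

[15] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

[16] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[17] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.
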